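# Sequential Resource Allocation from Noisy Marginal Returns: Near-Optimal Regret for Any Number of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager repeatedly divides a budget among $K$ resources with unknown concave returns. She observes only noisy marginal returns at the allocation she uses. Fontaine, Mannor and Perchet (2020) showed that regret over $T$ periods can adapt to the unknown curvature of the returns, but their guarantee exceeds their lower bound by a factor $(\log T)^{\Theta(\log K)}$. We close this gap up to a fixed power of $\log(KT)$. Our algorithm needs neither smoothness nor a unique optimum, and its regret scales with the noise level. Without noise, the regret is $O(\log^2(KT))$ for all concave returns. A local lower bound matches the guarantee at every instance, up to logarithmic factors. We extend the upper bound to polymatroid constraints. A second algorithm attains the exact minimax order when the noise level is constant and $K$ is at least polynomial in $T$.

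**Keywords:** resource allocation; diminishing returns; Łojasiewicz inequality; adaptive regret; local minimax optimality

## 1. Introduction

Dividing a budget among activities with diminishing returns is a classical problem. Examples include spending across advertising channels and directing traffic across the sellers on a platform. When the returns are known, the manager equalizes marginal returns across the funded resources. When they are unknown, she must learn them from allocations whose cost she bears.

We consider the model of Fontaine et al. (2020), in which each period reveals a noisy marginal return for every resource. They measure difficulty by a Łojasiewicz exponent $\beta$, which equals 1 for general concave returns and 2 for strongly concave returns. For two resources, their binary search has regret $\widetilde O(T^{1-\beta/2})$ without knowing $\beta$, and they prove that this power of $T$ is optimal.

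For $K$ resources, they nest binary searches along a tree of depth $\log_2K$. The resulting bound is
$$K(\log T)^{\Theta(\log K)}\,T^{1-\beta/2}.$$
It exceeds $T$, for large $T$, whenever $K$ is a fixed positive power of $T$. This leaves open whether many resources can be learned about as quickly as two.

Two obstacles stand in the way. The budget couples the resources, so their searches cannot run independently. Moreover, accurate measurement requires staying at one allocation for a long time, which is expensive if even one resource is badly funded.

### 1.1. Summary of Main Results and Contributions

Write $L=\log(2K^2T^2)$, and let $\sigma$ be the noise level.

First, we introduce the *Screened Exchange* (SE) algorithm. On every instance, its regret is $O(L^4(1+H(T)))$, where $H(T)$ is an explicit measure of that instance's difficulty (Theorem 1). For Łojasiewicz exponent $\beta<2$ and constant $c$, its regret is
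$$O_\beta\big(c\,(\sigma L)^\beta\,T^{1-\beta/2}+L^2\big).$$
The power of the logarithm no longer depends on $K$. The algorithm knows neither $c$ nor $\beta$.

Second, every instance has a perturbation on which a given policy incurs regret of order $H(T)$ (Theorem 2). We also prove a lower bound of order $\sigma^\beta(\log K)^{\beta/2}T^{1-\beta/2}$ over the Łojasiewicz class (Theorem 3).

Finally, we treat polymatroid constraints, which cover several overlapping budgets (Theorem 4), and nonseparable returns (Theorem 5). The latter result matches Theorem 3 up to constants when $\sigma=1$, $\beta<2$ and $K\ge T^{\Omega(1)}$.

### 1.2. Related Literature

Algorithms for separable concave allocation usually evaluate each return at arbitrary points (Hochbaum 1994, Fujishige 2005). Here every evaluation must be part of a feasible allocation. The idea of moving budget from low to high marginal returns while staying feasible goes back to Heal (1969). Our shrinking tolerances resemble cost scaling (Goldberg and Tarjan 1990).

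The closest work is Fontaine et al. (2020), who assume smooth returns. We share their principle of leaving an allocation once it is detected to be poor. For $K=2$, their bound has a smaller power of the logarithm than Theorem 1. Lattimore et al. (2014), Dagan and Crammer (2018) and Montanari et al. (2026) study parametric allocation models with outcome feedback.

In stochastic convex optimization, Juditsky and Nesterov (2014) and Ramdas and Singh (2013) adapt to curvature for the error of the final point. Zhu et al. (2016) introduce a local minimax benchmark and attain it, up to logarithms, in one dimension. Our modulus $\omega$ and Theorem 2 follow their viewpoint.

MetaGrad adapts in regret to Bernstein conditions (van Erven and Koolen 2016, Koolen et al. 2016); see also Cutkosky and Orabona (2018). When the optimum is unique, such results can already be used to avoid nested searches. Their bounds, however, scale with the size of the gradients rather than the noise, and the Bernstein condition can fail when the optimum is not unique. Theorem 1 has neither limitation.

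### 1.3. Organization

Section 2 gives the model and §3 the algorithm. Sections 4 and 5 state the upper and lower bounds. Section 6 presents the extensions, and §7 concludes. All proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $K\ge2$ resources. Resource $k$ has an unknown nonincreasing marginal return $g_k:[0,1]\to[0,1]$, which may be discontinuous. An allocation in $\mathcal X=\{x\ge0:\sum_kx_k=1\}$ earns
$$F(x)=\sum_{k=1}^K\int_0^{x_k}g_k(u)\,du .$$
In period $t$, the manager chooses $x_t\in\mathcal X$ and observes $Y_{k,t}=g_k(x_{k,t})+\xi_{k,t}$ for every $k$. Given the past and $x_t$, each $\xi_{k,t}$ has mean zero and absolute value at most $\sigma$.

An admissible policy knows $T$ and $\sigma$ and may randomize. We assume $T\ge\max\{2,\sigma^2\}$. The letter $C$ denotes universal constants.

### 2.1. Clairvoyant Allocation and Instance Difficulty

Let $x^*$ maximize $F$, and put $\Delta(x)=F(x^*)-F(x)$. By the optimality conditions, there is a $\lambda^*$ such that, for all $k$,
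$$g_k\ge\lambda^*\ \text{ on }[0,x_k^*),\qquad g_k\le\lambda^*\ \text{ on }(x_k^*,1].\tag{1}$$

Let $d(x,z)=\frac12\|x-z\|_1$ be the budget moved between two allocations. Call $x$ *$\varepsilon$-balanced* if $F(z)-F(x)\le\varepsilon\,d(x,z)$ for all $z\in\mathcal X$. Define
$$\omega(\varepsilon)=\max\{\Delta(x):x\text{ is }\varepsilon\text{-balanced}\}.$$
This function is nondecreasing, is at most $\varepsilon$, and is constant for $\varepsilon\ge1$.

Detecting an imbalance of size $\varepsilon$ takes about $1+\sigma^2/\varepsilon^2$ periods. We therefore measure difficulty by
$$H(T)=\sup\left\{\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\omega(\varepsilon):\ 0<\varepsilon\le1,\ \varepsilon\ge\frac{\sigma}{\sqrt T}\right\}.$$

The *Łojasiewicz inequality* with exponent $\beta\ge1$ is
$$\omega(\varepsilon)\le c\,\varepsilon^\beta\quad\text{for all }\varepsilon>0.\tag{2}$$
Other normalizations change only $c$. In particular, Fontaine et al. impose the inequality at each node of a binary tree, and summing the gaps over its nodes multiplies $c$ by at most $K-1$. Our improvement over their bound thus concerns the factor $(\log T)^{\Theta(\log K)}$.

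### 2.2. Performance Measure

The regret of a policy $\pi$ is
$$\mathrm{Reg}_\pi(T)=\sum_{t=1}^T\mathbb E\,\Delta(x_t).$$

## 3. The Screened Exchange Algorithm

SE maintains a current allocation and a *window* containing its marginal returns. Each phase shrinks the window by a quarter. It does so by moving budget from *donors*, whose marginals are low, to *receivers*, whose marginals are high. Every proposed exchange is screened at increasing accuracy, so that large mistakes are withdrawn quickly.

Set
$$w_j=(3/4)^j,\qquad \eta_j=w_j/12,\qquad n_j=\max\{1,\lceil2\sigma^2L/\eta_j^2\rceil\}.$$
Let $\varepsilon_T=\max\{1/T,\ \sigma L/\sqrt T\}$, and let $J$ be the first $j\ge0$ with $w_j\le\varepsilon_T$.

**Measurements.** We handle discontinuities by interpolation. Let $M=2KT$. For $y\in\mathcal X$, let $a_k=\lfloor(M-K)y_k\rfloor/M$, and let $\phi_k$ be the fractional part of $(M-K)y_k$. Define
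$$\gamma_k(y_k)=(1-\phi_k)\,g_k(a_k)+\phi_k\,g_k(a_k+1/M).$$
Each $\gamma_k$ is nonincreasing and $M$-Lipschitz.

The vectors $a$ and $a+\mathbf 1/M$ both sum to at most one. A *probe* of $y$ plays each of them twice, giving the leftover budget first to resource 1 and then to resource 2. In these four periods, every resource is observed at both of its grid points. Weighting the two observations by $1-\phi_k$ and $\phi_k$ gives an unbiased estimate of $\gamma_k(y_k)$.

A *level-$i$ measurement* averages $n_i$ probes and returns estimates $\hat\gamma_k$. We say that $y$ *fits* an interval $[p,q]$ if $\gamma_k(y_k)\le q$ for all $k$, and $\gamma_k(y_k)\ge p$ whenever $y_k>0$.

**Phases.** Start with any $x\in\mathcal X$ and the window $[0,1]$. In phase $j=0,\dots,J-1$, write the window as $[\lambda-6\eta_j,\lambda+6\eta_j]$. Initialize the receiver and donor sets as $R=D=\{1,\dots,K\}$, and the search limits as $b_k^+=2$ and $b_k^-=-1$. Then repeat the following steps.

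**Step I: Update Receivers and Donors.** Take a level-$j$ measurement at $x$. Keep in $R$ only those $k$ with $\hat\gamma_k>\lambda+2\eta_j$. Keep in $D$ only those $k$ with $\hat\gamma_k<\lambda-2\eta_j$ and $x_k>0$.

- If $R$ is empty, end the phase with the window $[\lambda-6\eta_j,\lambda+3\eta_j]$.
- Otherwise, if $D$ is empty, end it with the window $[\lambda-3\eta_j,\lambda+6\eta_j]$.

**Step II: Propose an Exchange.** Define the *offers*
$$v_k=\frac{b_k^+-x_k}2\quad(k\in R),\qquad v_k=\min\Big\{x_k,\frac{x_k-b_k^-}2\Big\}\quad(k\in D).$$
Let $V_R$ and $V_D$ be their totals, and let $m=\min\{V_R,V_D\}$. Set the *steps* $h_k=v_km/V_R$ on $R$ and $h_k=v_km/V_D$ on $D$. Let $y(h)\in\mathcal X$ be obtained from $x$ by adding $h_k$ on $R$ and subtracting it on $D$.

**Step III: Screen the Exchange.** For $i=0,\dots,j$:

1. Take a level-$i$ measurement at $y=y(h)$.
2. Among resources with $h_k>0$, reject receivers with $\hat\gamma_k<\lambda-2\eta_i$ and donors with $\hat\gamma_k>\lambda+2\eta_i$.
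3. For each rejected resource, move its limit ($b_k^+$ for a receiver, $b_k^-$ for a donor) to $y_k$, and set $h_k=0$.
4. Scale down the steps on the side with the larger total until the totals agree.

Then set $x=y(h)$.

One execution of Steps II and III is a *trial*. After the last phase, SE probes $x$ until the horizon ends.

## 4. Upper Bound on the Performance of the SE Algorithm

**Theorem 1.** *On every instance,*
$$\mathrm{Reg}_{\rm SE}(T)\le2+T\omega(\varepsilon_T)+CL\sum_{i<J}(J-i)\Big(1+\frac{\sigma^2L}{w_i^2}\Big)\omega(w_i).\tag{3}$$
*In particular, the regret is at most:*

- *(a) $CL^4(1+H(T))$ in all cases;*
- *(b) $C_\beta\,c(\sigma L)^\beta T^{1-\beta/2}+CL^2$ under (2) with $\beta<2$;*
- *(c) $Cc\sigma^2L^4+CL^2$ under (2) with $\beta\ge2$;*
- *(d) $CL^2$ if $\sigma=0$.*

### 4.1. Proof Outline for Theorem 1

Let $\mathcal E$ be the event that, for every $i$, all completed level-$i$ measurements have error at most $\eta_i$ in every coordinate. The first lemma controls this event and the cost of a probe.

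**Lemma 1.** *We have $\mathbb P(\mathcal E^c)\le1/(KT)$. If $y$ fits an interval of length $w$, then every allocation played in a probe of $y$ has gap at most $\omega(w)+1/T$.*

The second lemma shows that long measurements occur only at nearly balanced allocations.

**Lemma 2.** *On $\mathcal E$, the current allocation always fits the current window. Every level-$i$ measurement is taken at a point that fits an interval of length $w_i$.*

A trial may be almost entirely rejected. In that case, it substantially tightens the limits on at least one side. The product of the two offer totals captures both kinds of progress.

**Lemma 3.** *Between consecutive trials of a phase, $V_RV_D$ is multiplied by at most $e^{-1/2}$.*

**Lemma 4.** *On $\mathcal E$, each phase has at most $CL$ trials.*

Adding the costs of all measurements then gives (3).

## 5. Lower Bound on the Regret of Any Admissible Policy

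A policy can do well on a single instance by guessing its optimum. We therefore require it to do well on perturbations of that instance.

**Theorem 2.** *Fix marginal returns $g$ with modulus $\omega$, and fix $\varepsilon\in(0,1]$ with $\varepsilon\ge\sigma/\sqrt T$. For every policy $\pi$, there is an instance $g'$ with $\max_k\|g'_k-g_k\|_\infty\le\varepsilon$ on which*
$$\mathrm{Reg}_\pi(T)\ge\frac1{500}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\omega(\varepsilon).$$

Choosing a scale $\varepsilon$ that nearly attains $H(T)$ matches Theorem 1(a) up to logarithmic factors. The next result shows that a logarithmic dependence on $K$ is unavoidable.

**Theorem 3.** *Let $\beta\in[1,2]$, $\sigma\in(0,1]$ and $T\ge\log K$. For every policy $\pi$, some instance satisfying (2) with $c=4$ has*
$$\mathrm{Reg}_\pi(T)\ge\frac1{640}\,\sigma^\beta(\log K)^{\beta/2}\,T^{1-\beta/2}.$$

### 5.1. Proof Outline for Theorems 2 and 3

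For Theorem 2, take the worst $\varepsilon$-balanced allocation. Between it and $x^*$, all marginal returns lie in one interval of length $\varepsilon$. We replace each by a random endpoint of that interval and apply Assouad's method. For Theorem 3, we hide one slightly better resource among $K$ and apply Fano's method.

## 6. Extensions

### 6.1. Several Budgets

Let $r$ be a known nondecreasing submodular function with $r(\emptyset)=0$ and $1/T\le r(\{k\})\le1$. The manager may choose any point of the polymatroid
$$P=\Big\{x\ge0:\ \sum_{k\in S}x_k\le r(S)\text{ for all }S\Big\}.$$
This covers individual caps, nested caps, and several budgets that are each eligible for a subset of the resources.

The maximal points of $P$ are called *bases*, and one of them maximizes $F$. Define $\omega$ and $H$ with the set of bases in place of $\mathcal X$.

**Theorem 4.** *There is a policy whose regret is at most $CL^5(1+H(T))$ on every such instance.*

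### 6.2. Nonseparable Returns

Now let $F$ be any continuous concave function on $\mathcal X$. Suppose that $Y_t$ has conditional mean equal to a supergradient at $x_t$, and that $\|Y_t\|_\infty\le G$ for a known $G$.

**Theorem 5.** *There is a policy, which need not know $T$, such that*
$$\mathrm{Reg}(T)\le8G+2\sum_{j=1}^{\lfloor\log_2T\rfloor}2^j\,\omega\Big(32G\sqrt{2^{-j}\log(2K4^j)}\Big).$$

Under (2) with $\beta<2$, this is $O_\beta\big(G+cG^\beta L^{\beta/2}T^{1-\beta/2}\big)$. For $\beta>2$, it is bounded in $T$. Compared with Theorem 1, it saves logarithmic factors but depends on $G$ instead of $\sigma$.

In the model of §2, we may take $G=1+\sigma$. Fix $\sigma=1$, $c=4$, $\beta\in[1,2)$ and $a>0$. For $T^a\le K\le e^T$, Theorems 3 and 5 show that the minimax regret is
$$\Theta\big((\log K)^{\beta/2}\,T^{1-\beta/2}\big).$$
One policy attains this order for all $\beta$.

## 7. Conclusions

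Learning to allocate from noisy marginal returns does not require nested searches. Screening lets all resources search at once, and the resulting regret is governed by the modulus $\omega$ up to a fixed power of $\log(KT)$. We have not determined the best power of this logarithm when $K$ or $\sigma$ is small. Our local lower bound is proved only for a single budget.

---

# Electronic Companion

## EC.1. Proofs for the Upper Bound

### Proof of Lemma 1

Condition on the history at the start of a level-$i$ measurement. Its error in coordinate $k$ is a weighted sum of noise variables, with fixed weights whose squares sum to at most $1/n_i$. By the Azuma–Hoeffding inequality, the error exceeds $\eta_i$ with probability at most $2e^{-L}$. A union bound over $K$ coordinates and at most $T$ measurements proves the first claim.

Now let $y$ fit $[p,q]$, and let $a$ be its lower grid vector. Call a vector $z$ *compatible* if, for all $k$,
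$$g_k\ge p\ \text{ on }[0,z_k),\qquad g_k\le q\ \text{ on }(z_k,1].$$
A compatible point of $\mathcal X$ is $(q-p)$-balanced, because added budget earns at most $q$ per unit and removed budget loses at least $p$.

Since $y$ fits, $g_k\ge p$ on $[0,a_k)$ and $g_k(a_k+1/M)\le q$. Hence
$$z_k=\max\big\{a_k,\ \inf\{u:g_k(u)\le q\}\big\}$$
defines a compatible vector with $a\le z\le a+\mathbf 1/M$. In particular, $\sum_kz_k\le1$. We complete $z$ to a point $z'\in\mathcal X$.

- If $\lambda^*<p$, then (1) implies $x^*\ge z$. Take $z'=x^*$.
- If $\lambda^*\ge p$, raise coordinates with $z_k<x^*_k$ toward $x_k^*$ until the sum is one. By (1), the resulting $z'$ is compatible.

In both cases, $z'\ge a$ and $\Delta(z')\le\omega(q-p)$. Every allocation $u$ played in the probe also satisfies $u\ge a$. Therefore
$$F(u)\ge F(a)\ge F(z')-\Big(1-\sum_ka_k\Big)\ge F(z')-\frac{2K}M=F(z')-\frac1T.\qquad\square$$

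### Proof of Lemma 2

The initial allocation fits $[0,1]$. Suppose that $x$ fits the window at the start of a trial in phase $j$. After screening level $i$, every resource with a positive step satisfies
$$\gamma_k(y_k)\ge\lambda-3\eta_i\quad(k\in R),\qquad\gamma_k(y_k)\le\lambda+3\eta_i\quad(k\in D).\tag{4}$$
Steps only shrink during screening, so monotonicity preserves (4).

A receiver's marginal at $y$ is at most its marginal at $x$, and a donor's is at least its marginal at $x$. Since $3\eta_{i-1}=4\eta_i$ and $\eta_j\le\eta_i$, the point measured at level $i\ge1$ fits $[\lambda-6\eta_i,\lambda+6\eta_i]$. The point measured at level zero fits $[0,1]$. By (4) with $i=j$, the accepted point fits the current window.

After each execution of Step I, the following hold:
$$\begin{aligned}
k\in R&\Rightarrow\gamma_k(x_k)>\lambda+\eta_j,&\qquad k\notin R&\Rightarrow\gamma_k(x_k)\le\lambda+3\eta_j,\\
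k\in D&\Rightarrow\gamma_k(x_k)<\lambda-\eta_j,& k\notin D,\ x_k>0&\Rightarrow\gamma_k(x_k)\ge\lambda-3\eta_j.
\end{aligned}\tag{5}$$
The implications on the left follow from the latest measurement. Those on the right hold when $k$ leaves the set, and later accepted steps preserve them by (4).

Thus, when $R$ or $D$ becomes empty, $x$ fits the new window. Its length is $9\eta_j=w_{j+1}$. $\square$

### Proof of Lemma 3

Let $\rho_R$ and $\rho_D$ be the totals of the rejected steps, each counted at the moment of rejection. Let $m'$ be the budget finally moved. At each screening level, the common total falls by at most the sum of the rejected steps. Hence
$$\rho_R+\rho_D+m'\ge m.$$

A rejected receiver keeps its allocation, and its new offer is $h_k/2\le v_k/2$. Since $h_k\le v_km/V_R$, its offer falls by at least $v_k/2\ge h_kV_R/(2m)$. Rejections therefore reduce $V_R$ by a fraction at least $\rho_R/(2m)$. The same argument reduces $V_D$ by a fraction at least $\rho_D/(2m)$.

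Every other offer falls by at least half of its accepted step. On the side whose total was $m$, this removes a further fraction $m'/(2m)$. Step I can only reduce the totals. Their product is therefore multiplied by at most
$$\exp\Big(-\frac{\rho_R+\rho_D+m'}{2m}\Big)\le e^{-1/2}.\qquad\square$$

### Proof of Lemma 4

Put $\theta=\eta_j/M$. If a receiver has been rejected, then $\gamma_k(b_k^+)<\lambda-\eta_j$. By (5) and the Lipschitz property, $b_k^+-x_k\ge2\theta$ for as long as it remains a receiver. The initial limit satisfies the same inequality. Likewise, $x_k-b_k^-\ge2\theta$ for donors.

Suppose that a trial starts with $V_RV_D<\theta^2$. Since $V_R\ge\theta$, we have $m=V_D<\theta$. Every donor then has $h_k=v_k=x_k$.

All steps are smaller than $\theta$, so no marginal changes by more than $\eta_j$. By (5), no moving resource's marginal crosses $\lambda$, and nothing is rejected. All donors reach zero, and the next Step I ends the phase.

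Initially $V_RV_D\le K$. By Lemma 3, there are at most $2\log(K/\theta^2)+2$ trials. Since $w_j>1/T$, this is at most $CL$. $\square$

### Proof of Theorem 1

The event $\mathcal E^c$ contributes at most one to the regret. On $\mathcal E$, level $i$ is used only in phases $i,\dots,J-1$, and hence at most $CL(J-i)$ times.

By Lemmas 1 and 2, each use lasts at most $4n_i$ periods and costs at most $\omega(w_i)+1/T$ per period. Periods after the last phase cost at most $\omega(\varepsilon_T)+1/T$. The terms $1/T$ total at most one. This proves (3).

We have $J\le CL$. Also, $T\omega(\varepsilon_T)\le1$ if $\varepsilon_T=1/T$. Otherwise $T\omega(\varepsilon_T)\le L^2H(T)$, by taking $\varepsilon=\min\{1,\varepsilon_T\}$ in the definition of $H$. Each summand in (3) is at most $JL\,H(T)$, which gives (a).

Since $\omega(w)\le w$, the part of the sum that does not involve $\sigma$ contributes at most $CLJ\sum_iw_i\le CL^2$. This gives (d).

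For $\beta<2$,
$$\sum_{i<J}(J-i)w_i^{\beta-2}\le C_\beta\,\varepsilon_T^{\beta-2}.$$
Using $\varepsilon_T\ge\sigma L/\sqrt T$ and $T\omega(\varepsilon_T)\le1+c(\sigma L)^\beta T^{1-\beta/2}$ gives (b). For $\beta\ge2$, we have $\omega(\varepsilon)\le c\varepsilon^2$, and substitution gives (c). $\square$

## EC.2. Proofs for the Lower Bounds

### Proof of Theorem 2

We may assume $\omega(\varepsilon)>0$. Let $y$ attain it, and put $m=d(x^*,y)$. Then $\omega(\varepsilon)\le\varepsilon m$. Let $I_k=(a_k,a_k+\ell_k)$ be the open interval between $x_k^*$ and $y_k$, so that $\sum_k\ell_k=2m$ and $\sum_ka_k=1-m$.

*The perturbations.* Using one-sided limits, define
$$q=\max_{k:\,y_k<x_k^*}g_k(y_k+),\qquad p=\min_{k:\,y_k>x_k^*}g_k(y_k-).$$
Applying the definition of balance to a small transfer gives $q-p\le\varepsilon$. By (1) and monotonicity, $[p,q]$ contains $\lambda^*$ and all values of $g_k$ on $I_k$. Enlarge it to an interval $[\mu-\varepsilon/2,\mu+\varepsilon/2]\subseteq[0,1]$.

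For $s\in\{-1,1\}^K$, set
$$g_k^s=\begin{cases}\max\{g_k,\mu+\varepsilon/2\}&\text{to the left of }I_k,\\ \mu+s_k\varepsilon/2&\text{on }I_k,\\ \min\{g_k,\mu-\varepsilon/2\}&\text{to the right of }I_k.\end{cases}$$
If $\ell_k=0$, the point $a_k$ keeps its value. These marginals are nonincreasing and within $\varepsilon$ of $g$.

For $x\in\mathcal X$, let $z_k$ be $x_k-a_k$ truncated to $[0,\ell_k]$. Then
$$F^s(x)\le B+\frac\varepsilon2\sum_ks_kz_k,\tag{6}$$
where $B=F^s(a)+\mu m$ does not depend on $s$. Equality holds at $x^*$.

*The clairvoyant's return.* Draw $s$ uniformly, so that $\mathbb EF^s(x^*)=B$. In the move from $x^*$ to $y$, let $U$ be the fraction of added budget that goes to resources with $s_k=1$. Let $U'$ be the fraction of removed budget that comes from resources with $s_k=-1$.

These fractions are independent, with mean $1/2$. Starting from $x^*$, one can move budget $mUU'$ at a gain of $\varepsilon$ per unit. Hence
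$$\mathbb E\max F^s\ge B+\varepsilon m/4.\tag{7}$$

*The policy's return.* If $\varepsilon\le\sigma/2$, let observations inside $I_k$ take the values $\mu\pm\sigma/2$, independently and with the required mean. All other observations are noiseless. This noise is bounded by $\sigma$.

Flipping one sign changes the observation law by at most $16\varepsilon^2/(3\sigma^2)$ in KL divergence per period. By Pinsker's inequality, the two laws of $x_t$ are within $1/4$ in total variation whenever $t-1\le\sigma^2/(50\varepsilon^2)$. If $\varepsilon>\sigma/2$, this range contains only $t=1$, and the same conclusion holds without noise.

For these periods, $\mathbb E[s_kz_k]\le\ell_k/8$. By (6) and (7), each contributes expected regret at least $\varepsilon m/8$. They all lie within the horizon, and there are at least $(1+\sigma^2/\varepsilon^2)/51$ of them. Some $s$ therefore satisfies the claim. $\square$

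### Proof of Theorem 3

Set
$$h=\frac\sigma8\sqrt{\frac{\log K}T},\qquad m=h^{\beta-1},\qquad\tau=\frac{1-m}K.$$
In instance $l$, let $g_k=1$ on $[0,\tau)$ and $g_k=h\,\mathbf 1\{k=l\}$ on $[\tau,1]$.

For $\varepsilon<1/2$, an $\varepsilon$-balanced allocation has all coordinates at least $\tau$. Its gap is at most $hm=h^\beta$, and is zero if $\varepsilon<h$. For $\varepsilon\ge1/2$, its gap is at most $1\le4\varepsilon^\beta$. Thus (2) holds with $c=4$.

For any $x\in\mathcal X$, let $e_k=(x_k-\tau)_+$, $E=\sum_ke_k\ge m$ and $q_k=e_k/E$. Then
$$\Delta(x)=(E-m)+h(m-e_l)\ge h(E-e_l)\ge h^\beta(1-q_l).$$

Let observations on $[\tau,1]$ take the values $\pm\sigma/2$ independently, and let the others be noiseless. Write $\mathbb P_l$ for the law of the history in instance $l$. Write $\mathbb P_0$ for the law when all these noisy observations have mean zero. Then
$$\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le4Th^2/\sigma^2=(\log K)/16.$$

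Fix $t$, and put $\bar q=K^{-1}\sum_l\mathbb E_l\,q_l(x_t)$. The corresponding average under $\mathbb P_0$ is $1/K$. Data processing and convexity give $\mathrm{kl}(\bar q,1/K)\le(\log K)/16$, where $\mathrm{kl}$ is the Bernoulli divergence.

If $\bar q\ge0.9$, the left side would be at least $0.9\log K-0.33>(\log K)/16$. So $\bar q<0.9$. The regret averaged over $l$ is therefore at least $Th^\beta/10$, which proves the claim. $\square$

## EC.3. Proof of Theorem 4

A set $S$ is *tight* at $x$ if $\sum_{k\in S}x_k=r(S)$. We use three standard facts (Fujishige 2005, Murota 2003).

- **(F1)** The tight sets at a base $x$ are closed under unions and intersections. A small transfer from $l$ to $k$ yields a base if and only if no tight set contains $k$ and excludes $l$.
- **(F2)** The bases at which a chain of sets is tight form a product of base polytopes, one for each successive difference $S'\setminus S$, called a *block*. A subset $A$ of that block is tight in its factor if and only if $S\cup A$ is tight.
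- **(F3)** If $x,y$ are bases and $y_k\ne x_k$, there is an $l$ for which $y_l-x_l$ has the opposite sign, such that moving $y_k$ and $y_l$ toward $x$ by a small common amount yields a base.

Fact (F3) lets us withdraw rejected steps. Let $A$ be a set of increased coordinates. Among the bases lying coordinatewise between $x$ and $y$ and agreeing with $y$ on the other increased coordinates, minimize the total increase on $A$. By (F3), the minimum is zero. Decreased coordinates are treated likewise. Thus any steps can be withdrawn without enlarging another, and the budget moved falls by at most their total. This operation replaces the rescaling in Step III.

**Measurements.** Put $\tau=1/(KT)$ and $\delta=\tau^2$. To probe a base $y$, round $(1-\tau)y$ down to a vector $a$ of multiples of $\delta$. Play $a$ and $a+\delta\mathbf 1$, which are feasible because $\tau\mathbf 1\in P$. Interpolation defines nonincreasing, $(1/\delta)$-Lipschitz functions $\gamma_k$. Use $\eta_i=2^{-i}$, define $n_i$ as before, and work on $\mathcal E$.

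Suppose that a chain is tight at $y$. Let $p$ be constant on its blocks and decreasing along the chain, with $\|\gamma(y)-p\|_\infty\le s$. Summation by parts gives $\langle p,z-y\rangle\le0$ for every base $z$. Also,
$$\int_{y_k}^{z_k}\big(g_k(u)-\gamma_k(y_k)\big)\,du\le y_k-a_k+\delta,$$
and $\|y-a\|_1\le2/T$. Hence $F(z)-F(y)\le2s\,d(y,z)+3/T$.

Following Ekeland (1974), take $z$ to maximize $F(z)-4s\,d(y,z)$. It is $4s$-balanced, and $4s\,d(y,z)\le F(z)-F(y)$. Therefore $F(z)-F(y)\le6/T$, and each period of the probe costs at most
$$\omega(4s)+8/T.\tag{8}$$

**Phases and blocks.** A threshold $\lambda$ is *settled with tolerance $e$* if some tight set $S$ satisfies
$$\{k:\gamma_k(x_k)>\lambda+e\}\subseteq S\subseteq\{k:\gamma_k(x_k)\ge\lambda-e\}.$$
Write $\eta=\eta_j$. Phase $j\ge1$ starts with all multiples of $12\eta$ settled with tolerance $6\eta$. It settles all multiples of $6\eta$ with tolerance $3\eta$. For $j=1$, the empty and full sets provide the starting condition at any base.

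The phase has four stages, one for each residue class of these thresholds modulo $24\eta$. In each stage, choose separators $\mu\in12\eta\mathbb Z$, spaced $24\eta$ apart and at least $6\eta$ from the current thresholds.

Their tight sets $S_\mu$ form a chain. Each block $S_\mu\setminus S_{\mu+24\eta}$ has one current threshold $\lambda\in[\mu+6\eta,\mu+18\eta]$, and its marginals are within $24\eta$ of $\lambda$. By (F2), the blocks can exchange budget independently while sharing measurements.

**Trials in a block.** Initialize $R$, $D$ and the limits as in SE. Update the sets as in Step I, omitting the condition $x_k>0$ and the rule for ending the phase. Statements (4) and (5) then hold as before, without that condition.

Let $u_k$ be the distance from $x_k$ to its limit, and put $\theta=\eta\delta$. As in Lemma 4, $u_k\ge2\theta$ on $R\cup D$. Let $\mathcal M$ be the set of steps $0\le h\le u$ that yield a base. Define
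$$\varphi(h,u)=h\log(eu/h),\qquad\Psi(x,u)=\max_{h\in\mathcal M}\sum_k\varphi(h_k,u_k).$$
Agrawal et al. (2018) use entropy to spread allocations in a related way.

If $\Psi\ge\theta$, propose $h^*/2$, where $h^*$ is the maximizer, and screen it.

If $\Psi<\theta$, apply an $h\in\mathcal M$ with the largest sum and finish the block. This sum is less than $\theta$, so no marginal crosses $\lambda$ and no limit binds. By maximality, no transfer from $D$ to $R$ remains feasible. By (F1), a tight subset of the block contains $R$ and avoids $D$. By (5) and (F2), its union with $S_{\mu+24\eta}$ settles $\lambda$ with tolerance $3\eta$.

**Other thresholds remain settled.** Suppose that $S$ settles $\lambda'$ with tolerance at most $6\eta$, where $\lambda'\le\lambda-6\eta$. Consider an accepted exchange in the block of $\lambda$.

All increased coordinates belong to $S$. Since $S$ is tight, so do all decreased coordinates. Thus $S$ stays tight, and nothing outside it changes. The marginals that fall remain at least $\lambda-3\eta\ge\lambda'$, so $S$ still settles $\lambda'$. The case $\lambda'\ge\lambda+6\eta$ is symmetric. Applying this to one block at a time proves the phase invariant.

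**Progress.** Let $A$ be the rejected set in a trial, and let $h'$ be the accepted step. Define $\bar u=u/2$ on $A$ and $\bar u=u$ elsewhere.

Any step available after the trial, added to $h'$, is a step from $x$ within the limits $\bar u$. The function $\varphi$ is concave and homogeneous, hence superadditive. It also increases in $u$ and satisfies $\varphi(h,h)=h$. Therefore
$$\Psi_{\rm new}+\sum_kh'_k\le\Psi(x,\bar u).\tag{9}$$

Coordinates with $h_k^*=0$ vanish throughout $\mathcal M$, because $\varphi$ has infinite slope at zero. On the others, first-order optimality gives, for every $h\in\mathcal M$,
$$\sum_k\varphi(h_k,u_k)\le\Psi(x,u)-\sum_k\Big(h_k\log\frac{h_k}{h_k^*}-h_k+h_k^*\Big).$$
Each bracket is nonnegative. Replacing $u$ by $\bar u$ subtracts a further $h_k\log2$ for $k\in A$. This term and the bracket together are at least $h_k^*/2$. Hence
$$\Psi(x,\bar u)\le\Psi(x,u)-\frac12\sum_{k\in A}h_k^*.\tag{10}$$

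Put $s^*=\sum_kh_k^*$. The proposal moves budget $s^*/4$, and withdrawals remove at most $\frac12\sum_{k\in A}h_k^*$. By (9) and (10), $\Psi$ falls by at least $s^*/4$. Removing resources from $R$ or $D$ cannot increase it.

Since $\sum_ku_k\le2K$, Jensen's inequality gives
$$\Psi\le s^*\log(2eK/s^*)\le\sqrt{2eKs^*}.$$
While $\Psi\ge\theta$, this implies $s^*\ge\theta^2/(2eK)$, and so $\Psi\le2s^*\log(2eK/\theta)$. Initially $\Psi\le2K$. Each stage therefore has $O(\log^2(K/\theta))$ trials.

**Regret.** Commit to the current base after the first phase with $\eta_j\le\max\{\sigma/\sqrt T,1/(KT)\}$. There are $O(L)$ phases, each with $O(L^2)$ trials and $O(L)$ screening levels per trial.

Take $p$ in (8) to be the threshold of each block. By (4), a level-$i$ measurement costs at most $\omega(96\eta_i)+8/T$ per period. At level zero this holds because every base is 1-balanced. Apart from the terms $8/T$, each measurement thus costs at most $CL\,H(T)$.

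After committing, (8) applies with $s=O(\eta_j)$. Since $\omega(\varepsilon)\le K\varepsilon$, the remaining periods cost at most $C(1+H(T))$ in total. Finally, $\mathcal E^c$ contributes at most $KT\,\mathbb P(\mathcal E^c)\le1$. Summing proves the theorem. $\square$

## EC.4. Proof of Theorem 5

We combine multiplicative betting (Kivinen and Warmuth 1997, Orabona and Pál 2016), the constraint reduction of Cutkosky and Orabona (2018), and Ekeland's principle. Cutkosky and Boahen (2017) use a related recentering at past averages to exploit curvature.

**One coordinate.** Consider $n$ rounds with outcomes $c_t\in[-1,1]$. Put $\Lambda=\log(2Kn^2)$. Let $\kappa=\sqrt{\Lambda/n}$ if this is at most $1/2$, and let $\kappa=0$ otherwise. Define
$$W_1^\pm=\frac1{2Kn},\qquad W_{t+1}^\pm=W_t^\pm(1\pm\kappa c_t),\qquad z_t=\kappa(W_t^+-W_t^-).$$
We claim that, for $|u|\le1$,
$$\sum_tc_t(u-z_t)\le\frac1{Kn}+2|u|\sqrt{n\Lambda}.\tag{11}$$

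Let $S=\sum_tc_t$. We have $\sum_tc_tz_t=W_{n+1}^++W_{n+1}^--1/(Kn)$, so (11) is immediate if $|S|\le2\sqrt{n\Lambda}$. This always holds when $\kappa=0$. Otherwise, the inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ shows that one of the two weights is at least
$$\frac{e^{\kappa|S|-\kappa^2n}}{2Kn}\ge n\ge|uS|.$$
This proves (11).

**One epoch.** Given a center $\bar x\in\mathcal X$, run one copy of this procedure per coordinate, and put $p_t=\bar x+z_t$. Play an $\ell_1$-nearest point $x_t\in\mathcal X$. Let $s_t$ be a subgradient at $p_t$ of the $\ell_1$-distance to $\mathcal X$, and use the outcomes $c_t=(Y_t-Gs_t)/(2G)\in[-1,1]^K$.

For $u\in\mathcal X$, we have $\|p_t-x_t\|_1\le\langle s_t,p_t-u\rangle$. Hence
$$\langle Y_t,u-x_t\rangle\le2G\langle c_t,u-p_t\rangle.$$
With $\varepsilon=32G\sqrt{\Lambda/n}$, summing (11) over coordinates gives
$$\sum_t\langle Y_t,u-x_t\rangle\le\frac{2G}n+\frac{n\varepsilon}4\,d(u,\bar x).$$

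Condition on the history at the start of the epoch, and take $u$ to maximize $F(u)-\varepsilon\,d(u,\bar x)$. This point is $\varepsilon$-balanced, and $\varepsilon\,d(u,\bar x)\le\Delta(\bar x)$. By concavity, the conditional expected regret of the epoch is at most
$$n\,\omega(\varepsilon)+\frac n4\Delta(\bar x)+\frac{2G}n.$$

**All epochs.** Epoch zero is one arbitrary play. Epoch $j\ge1$ has length $2^j$ and is centered at the average play of epoch $j-1$. Let $R_j$ be its expected regret, and let $\varepsilon_j$ be its value of $\varepsilon$. Then $R_0\le2G$, and convexity of $\Delta$ gives
$$R_j\le2^j\omega(\varepsilon_j)+\tfrac12R_{j-1}+2G\,2^{-j}.$$
Summing over $1\le j\le\lfloor\log_2T\rfloor$ and rearranging proves the theorem. $\square$
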